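\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\de{\overset{\Delta}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\DKL}{\mathbb{D}_{\texttt{KL}}}
\newcommand{\DF}{\mathbb{D}_{\texttt{F}}}
\newcommand{\SH}{\mathcal{S}_{\texttt{H}}}
\newcommand{\WADD}{\mathcal{L}_{\texttt{WADD}}}
\newcommand{\CADD}{\mathcal{L}_{\texttt{CADD}}}
\newcommand{\TLS}{T_{\texttt{LS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Optimality of Score-based Quickest Change Detection under Unknown Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

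\begin{document}
\maketitle

\begin{abstract}
The Score-based CUSUM (SCUSUM) algorithm avoids normalizing constants by using Hyv\"arinen scores in place of log-likelihoods. For independent data it is generally slower than CUSUM. This paper shows that the comparison is reversed for strongly dependent data whose dynamics are unknown. We let the pre-change stream be any Markov chain, reversible or not, that has a given marginal and decorrelates at least as fast as a randomly sampled Langevin diffusion. For smooth marginals in any dimension, we find the first-order minimax delay exactly. It is governed by an infimal convolution of the Kullback--Leibler and Fisher divergences. The unique optimal CUSUM increment is the logarithm of one plus a scaled difference of Hyv\"arinen scores, and the same delay can be attained without knowing the post-change distribution. As the dependence becomes strong, the SCUSUM delay formula becomes a lower bound for all stopping rules, while the best-tuned likelihood ratio CUSUM can be slower by an arbitrary factor. For unknown nonlinear systems with Gaussian-mixture marginals and small noise variance $\sigma^2$, the minimax delay at average run length $\gamma$ is asymptotically $4\log\gamma/(\sigma^2\DF)$, where $\DF$ is the Fisher divergence.
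\end{abstract}

\begin{IEEEkeywords}
Quickest change detection, Hyv\"arinen score, Fisher divergence, Markov chains, Minimax robustness, Unnormalized models
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{Q}{uickest} change detection asks for a stopping rule that reacts promptly when the law of a data stream changes, while its average run length (ARL) in the absence of a change is at least $\gamma$. Suppose that the observations are independent, with known distribution $P_\infty$ before the change and $P_1$ after it. Then the Cumulative Sum (CUSUM) algorithm \cite{page} is optimal, and its delay is asymptotic to $\log\gamma/\DKL(P_1\|P_\infty)$ \cite{lorden,moustakides}. The asymptotic theory extends to dependent observations whose conditional densities are known \cite{lai}.

Wu, Diao, Banerjee, Ding, and Tarokh \cite{wu} considered densities that are known only up to normalizing constants. Their SCUSUM algorithm accumulates $\lambda$ times a difference of Hyv\"arinen scores \cite{hyvarinen} and has delay
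\begin{equation}\label{eq:scusum}
\frac{\log\gamma}{\lambda\,\DF(P_1\|P_\infty)}.
\end{equation}
Here $\DF$ is the Fisher divergence, and the multiplier $\lambda$ is calibrated through an exponential moment condition. That condition forces $\lambda\DF\le\DKL$, and equality is shown in \cite{wu} for isotropic Normal mean shifts. Two problems are left open there: dependent data and an unknown post-change distribution.

Much of the later work aims to close the gap to the likelihood ratio for independent data. It does so by Monte Carlo normalization \cite{lpa,besag}, by reweighting the score \cite{moushegian}, or by integrating scores over noise levels \cite{discusum}. For Markov data, Chen, Banerjee, and Tarokh \cite{chen} use the conditional scores of the two transition kernels. Their method needs training pairs from both kernels, and its guarantees rest on a Doeblin condition.

In all of these works the Hyv\"arinen score, where it appears, stands in for a likelihood that one would prefer to have. We ask whether there is a detection problem for which it is the right statistic even when the normalizing constants are given. We find one in a common situation. A model fitted to unordered snapshots describes the marginal law of a stream and says nothing about its dynamics. A rule built from this model should therefore control false alarms for all dynamics in a broad class. We index the class by a number $\lambda>0$ that bounds from below how far the chain moves in one step. We prove that the minimax delay is then $\log\gamma/I_\lambda$ to first order, where
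\begin{equation}\label{eq:I}
I_\lambda=I_\lambda(P_1\|P_\infty)\de\inf_{\rho}\Bigl\{\DKL(P_1\|\rho)+\log\bigl(1+\lambda\,\DF(\rho\|P_\infty)\bigr)\Bigr\}
\end{equation}
and $\rho$ ranges over smooth positive probability densities. Our contributions are the following.
\begin{enumerate}
\item We give a logarithmic variant of SCUSUM whose ARL guarantee holds at every threshold and for every chain in the class (Theorem~\ref{thm:arl}). It assumes no reversibility, spectral gap, or exponential moment.
\item We prove that $I_\lambda$ is the optimal rate under the criteria of both Lorden and Pollak. The converse holds even for rules that are told the two transition kernels. A single procedure attains the rate for all $P_1$ at once (Theorem~\ref{thm:main}).
\item We show that $I_\lambda\to\DKL$ as $\lambda\to\infty$ and $I_\lambda\sim\lambda\DF$ as $\lambda\to0$, so that \eqref{eq:scusum} becomes a fundamental limit. The optimal increment is unique up to affine maps, and the log-likelihood ratio can be arbitrarily inefficient (Propositions~\ref{prop:limits}--\ref{prop:normal}).
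\item We determine the small-noise minimax delay for systems $X_{n+1}=F(X_n,U_n)+\sigma\xi_n$ with Gaussian-mixture marginals, where $F$ is unknown and merely measurable (Theorem~\ref{thm:systems}).
\end{enumerate}

We build on several earlier ideas. Donsker and Varadhan \cite{dv} identified the large deviation rate of the empirical measure of a Markov process. For a Langevin diffusion it is a multiple of the Fisher divergence. In continuous time, irreversibility can only increase this rate \cite{lwu,rey}, which suggested our small-$\lambda$ limit. Comparison with an extremal chain underlies the Hoeffding inequalities of \cite{leon,fan}, and least favorable distributions underlie robust change detection \cite{unni}. Factors of the form ``one plus a Stein statistic'' were used for independent data in \cite{ksd}. Penalizing a likelihood by Fisher information, as \eqref{eq:I} does, goes back to Good and Gaskins \cite{good}. To our knowledge, the minimax problem and its solution are new.

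Section~\ref{sec:problem} states the problem and describes the classes of dynamics. Section~\ref{sec:algorithm} presents the algorithm, and Section~\ref{sec:analysis} proves its optimality. Section~\ref{sec:systems} treats noisy dynamical systems, and Section~\ref{sec:conclusion} concludes.

\section{Quickest Change Detection under Unknown Dynamics}\label{sec:problem}
\subsection{Problem Formulation}
\noindent Let $P_\infty\ne P_1$ have positive $C^\infty$ densities $p_\infty,p_1$ on $\mathbb R^d$, and put $r\de p_1/p_\infty$. We assume throughout that
\[
\DKL(P_1\|P_\infty)\de\int\log r\,dP_1\quad\text{and}\quad \DF(P_1\|P_\infty)\de\frac12\int|\nabla\log r|^2\,dP_1
\]
are finite.\footnote{The factor $1/2$ is the convention under which the mean difference of Hyv\"arinen scores equals $\DF$, as \eqref{eq:scusum} requires.} Divergences written without arguments refer to this pair.

Under $\Pp_\nu$, the observations $X_1,\dots,X_{\nu-1}$ come from a stationary Markov chain with marginal $P_\infty$ and unknown kernel $K$. As in \cite{chen}, the observations $X_\nu,X_{\nu+1},\dots$ come from an independent stationary process, whose marginal is $P_1$. There is no change under $\Pp_\infty$. The post-change process need not be Markov. We require only that it be \emph{regular}, meaning that for all bounded measurable $\varphi$ and all $\delta>0$,
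\begin{equation}\label{eq:regular}
\sum_{n\ge1}\Pp_1\Bigl(\Bigl|\frac1n\sum_{i=1}^n\varphi(X_i)-\E_1[\varphi]\Bigr|>\delta\Bigr)<\infty,
\end{equation}
where $\E_1[\varphi]=\int\varphi\,dP_1$. Suppose that a Markov kernel has norm at most $\alpha<1$ on the mean-zero functions in $L^2(P_1)$. By \cite[Theorem 2.1]{fan}, the $n$th term of \eqref{eq:regular} is then at most
\begin{equation}\label{eq:hoeffding}
2\exp\Bigl(-\frac{1-\alpha}{1+\alpha}\cdot\frac{n\delta^2}{2\|\varphi\|_\infty^2}\Bigr),
\end{equation}
so such chains are regular.

With $\mathcal F_n=\sigma(X_1,\dots,X_n)$, the delays of Lorden \cite{lorden} and Pollak \cite{pollak} are
\[
\WADD(T)\de\sup_{\nu\ge1}\operatorname{ess\,sup}\E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad
\CADD(T)\de\sup_{\nu\ge1}\E_\nu[T-\nu\mid T\ge\nu].
\]
\begin{definition}[Optimal Rate]
A rate $I>0$ is \emph{achievable} for a class $\mathcal K$ of pre-change kernels if there are stopping rules $T_\gamma$ such that, for every regular post-change process,
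\[
\inf_{K\in\mathcal K}\E_\infty[T_\gamma]\ge\gamma\qquad\text{and}\qquad
\limsup_{\gamma\to\infty}\,\sup_{K\in\mathcal K}\frac{\WADD(T_\gamma)}{\log\gamma}\le\frac1I .
\]
The supremum of the achievable rates is denoted by $C(\mathcal K)$.
\end{definition}
Our lower bounds on delay are proved for $\CADD\le\WADD$. All results therefore hold under either criterion.

\subsection{Issues with the Likelihood Ratio under Dependence}
\noindent The ARL guarantees of CUSUM and SCUSUM come from products of exponentiated increments with mean at most one. Dependence destroys this property.
\begin{example}[Autoregression]
Let $P_\infty=N(0,1)$ and $P_1=N(\theta,1)$. Suppose that the pre-change stream is a Gaussian autoregression with coefficient $\alpha\in(0,1)$. Then
\[
\E_\infty\Bigl[\prod_{i=1}^nr(X_i)\Bigr]=\exp\Bigl(\theta^2\sum_{1\le i<j\le n}\alpha^{j-i}\Bigr),
\]
which grows exponentially in $n$.
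\end{example}
One might hope to repair CUSUM by shifting its increments and raising its threshold. Proposition~\ref{prop:normal} shows that, already in two dimensions, every such repair can be far from optimal.

\subsection{Classes of Pre-change Dynamics}
\noindent We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_\infty)$. The adjoint $K^*$ is the kernel of the time-reversed chain. Let $\mathcal H$ be the space of $g\in L^2(P_\infty)$ whose weak gradient is in $L^2(P_\infty)$, with
\[
\ip{f}{g}_\lambda\de\ip fg+2\lambda\ip{\nabla f}{\nabla g},\qquad \|g\|_\lambda^2\de\ip gg_\lambda .
\]
Cutoff and mollification show that $C_c^\infty$ is dense in $\mathcal H$.

\begin{definition}[Diffusive and Smoothing Chains]
Let $K$ leave $P_\infty$ invariant. It is \emph{$\lambda$-diffusive}, written $K\in\mathcal K_\lambda$, if for all $f\in L^2(P_\infty)$,
\begin{equation}\label{eq:diffusive}
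\tfrac12\E_\infty\bigl[(f(X_2)-f(X_1))^2\bigr]\ge\min_{g\in\mathcal H}\bigl\{\|f-g\|^2+2\lambda\|\nabla g\|^2\bigr\}.
\end{equation}
It is \emph{$\lambda$-smoothing}, written $K\in\mathcal M_\lambda$, if $Kf\in\mathcal H$ and
\begin{equation}\label{eq:smoothing}
4\lambda\|\nabla Kf\|^2\le\|f\|^2-\|Kf\|^2
\end{equation}
for all $f\in L^2(P_\infty)$, or if the same holds for $K^*$.
\end{definition}
Condition \eqref{eq:diffusive} says that a function which changes little in one step must be close to a smooth function. Condition \eqref{eq:smoothing} bounds the sensitivity of the best one-step predictor by its prediction error. It is an averaged reverse Poincar\'e inequality \cite{bgl}. Neither condition implies a spectral gap, and both classes grow as $\lambda$ decreases.

Let $L\de\Delta+\nabla\log p_\infty\cdot\nabla$ be the Langevin generator. Its resolvent $R=(I-2\lambda L)^{-1}$ is defined by $\ip{Rf}{g}_\lambda=\ip fg$ for all $g\in\mathcal H$. Equivalently, $Rf$ is the unique maximizer in
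\begin{equation}\label{eq:R}
\ip f{Rf}=\max_{g\in\mathcal H}\bigl\{2\ip fg-\|g\|_\lambda^2\bigr\}.
\end{equation}
The operator $R$ is self-adjoint and $R1=1$. If $f\ge0$, then $|g|$ does at least as well as $g$ in \eqref{eq:R}, so $Rf\ge0$. Hence $R$ is a Markov kernel that is reversible for $P_\infty$. Expanding the squares in \eqref{eq:diffusive} gives
\begin{equation}\label{eq:KR}
K\in\mathcal K_\lambda\iff\ip f{Kf}\le\ip f{Rf}\ \text{ for all } f\in L^2(P_\infty).
\end{equation}

We say that densities $k(x,\cdot)$ have \emph{Fisher information at most $J$} if $x\mapsto\sqrt{k(x,\cdot)}$ is $\frac12\sqrt J$-Lipschitz into $L^2$. For smooth families, this means that the Fisher information matrix is at most $J\mathbf I_d$.

\begin{proposition}[Examples of Dynamics]\label{prop:examples}
Consider stationary chains with marginal $P_\infty$.
\begin{enumerate}
\item[(i)] Independent sampling belongs to $\mathcal K_\lambda\cap\mathcal M_\lambda$ for every $\lambda$.
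\item[(ii)] If the transition densities have Fisher information at most $J$, then $K\in\mathcal M_{1/(4J)}$.
\item[(iii)] Let $K$ be a two-block Gibbs sampler $X\to H\to X'$. If the laws of $H$ given $X=x$ have Fisher information at most $J$, then $K\in\mathcal K_{1/(2J)}\cap\mathcal M_{1/(2J)}$.
\item[(iv)] Let $X_{n+1}=F(X_n,U_n)+\sigma\xi_n$, where $F$ is measurable, the $U_n$ are i.i.d., the $\xi_n$ are $N(0,\mathbf I_d)$, and all these variables and $X_1$ are independent. If $\nabla^2\log p_\infty\preceq\kappa\mathbf I_d$ with $\kappa\ge0$, then $K\in\mathcal M_\lambda$ for $4\lambda=(\sigma^{-2}+\kappa)^{-1}$.
\item[(v)] Let a continuous-time Markov process have an $L^2(P_\infty)$ generator $G$ with domain in $\mathcal H$ and $-\ip g{Gg}\ge\|\nabla g\|^2$. Its values at independent, unrecorded Poisson times of mean spacing $2\lambda$ form a chain in $\mathcal K_\lambda\cap\mathcal M_\lambda$.
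\end{enumerate}
\end{proposition}
For the Gauss--Bernoulli restricted Boltzmann machine (GB-RBM) of \cite{wu}, with weight matrix $\mathbf W$, part (iii) holds with $J=\|\mathbf W\|_{\rm op}^2/4$. The hypothesis of (v) is the energy inequality of a diffusion $dX=b(X)\,dt+\sqrt2\,dW$ with invariant law $P_\infty$. The drift $b$ does not appear in it.

\begin{proof}
First, the condition
\begin{equation}\label{eq:both}
\|Kf\|_\lambda^2\le\ip f{Kf}\quad\text{for all }f
\end{equation}
implies $K\in\mathcal K_\lambda\cap\mathcal M_\lambda$. Indeed, taking $g=Kf$ in \eqref{eq:R} gives \eqref{eq:KR}, and $2\ip f{Kf}\le\|f\|^2+\|Kf\|^2$ gives \eqref{eq:smoothing}. By density, it suffices to check \eqref{eq:smoothing} or \eqref{eq:both} for bounded $f$.

In (i), condition \eqref{eq:both} is an equality. In (v), $K=(I-2\lambda G)^{-1}$, so $g=Kf$ satisfies $\ip fg=\|g\|^2-2\lambda\ip g{Gg}\ge\|g\|_\lambda^2$.

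Let $k$ have Fisher information at most $J$, let $h$ be bounded, and put $g(x)=\int h\,k(x,\cdot)$. By the Cauchy--Schwarz inequality,
\[
|g(x')-g(x)|\le\tfrac12\sqrt J\,|x'-x|\,\bigl\|(h-g(x))\bigl(\sqrt{k(x',\cdot)}+\sqrt{k(x,\cdot)}\bigr)\bigr\|_{L^2}.
\]
Thus $g$ is Lipschitz. Letting $x'\to x$ gives the Cram\'er--Rao bound $|\nabla g(x)|^2\le J\operatorname{Var}_{k(x,\cdot)}(h)$ almost everywhere. Taking $h=f$ and integrating proves (ii). For (iii), take $h(H)=\E[f(X)\mid H]$. Then $g=Kf$ and $\E[h(H)^2]=\ip f{Kf}$, so integration gives \eqref{eq:both}.

For (iv), put $Y=F(X_1,U_1)$. Given $X_2=x$, the law of $(X_1,Y)$ is its unconditional law reweighted by $\exp(-|x-Y|^2/2\sigma^2)$. Differentiating in $x$ gives
\[
\nabla K^*f(x)=\sigma^{-2}\operatorname{Cov}(f(X_1),Y\mid X_2=x),\qquad
\operatorname{Cov}(Y\mid X_2=x)=\sigma^2\mathbf I_d+\sigma^4\nabla^2\log p_\infty(x).
\]
Hence $|\nabla K^*f(x)|^2\le(\sigma^{-2}+\kappa)\operatorname{Var}(f(X_1)\mid X_2=x)$, and integration gives \eqref{eq:smoothing} for $K^*$.
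\end{proof}

\section{Score-based Detection for Dependent Data}\label{sec:algorithm}
\subsection{Differences of Hyv\"arinen Scores}
\noindent Let $Q$ be a model with a smooth positive density $q$, which need not be normalized. Its Hyv\"arinen score is $\SH(x,Q)\de\frac12|\nabla\log q(x)|^2+\Delta\log q(x)$. Write $q/p_\infty=e^\psi=f^2$ with $f>0$. Direct computation gives
\begin{equation}\label{eq:z}
z_Q\de\SH(\cdot,P_\infty)-\SH(\cdot,Q)=-L\psi-\tfrac12|\nabla\psi|^2=-\frac{2Lf}{f}.
\end{equation}
No normalizing constant enters $z_Q$. The SCUSUM increment of \cite{wu} is $\lambda z_{P_1}$.
\begin{definition}[Admissible Model]
The model $Q$ is \emph{$\lambda$-admissible} if $1+\lambda z_Q>0$ everywhere.
\end{definition}

\subsection{The Logarithmic SCUSUM Algorithm}
\noindent Set $a=1$ for the class $\mathcal K_\lambda$ and $a=2$ for the class $\mathcal M_\lambda$. For an $a\lambda$-admissible $Q$, define the increment
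\begin{equation}\label{eq:V}
V(x)\de\frac1a\log\bigl(1+a\lambda z_Q(x)\bigr).
\end{equation}
Given an offset $\eta>0$ and a threshold $\tau>0$, the stopping rule is
\[
\TLS\de\inf\Bigl\{n\ge1:\max_{1\le k\le n}\sum_{i=k}^n\bigl(V(X_i)-\eta\bigr)\ge\tau\Bigr\}.
\]
Algorithm~\ref{alg} gives its recursive form. The multiplier $\lambda$ is now a parameter of the class of dynamics, and no equation has to be solved for it.

\begin{algorithm}
\DontPrintSemicolon
\caption{Logarithmic SCUSUM Detection Algorithm}\label{alg}
\KwIn{$\SH(\cdot,P_\infty)$, $\SH(\cdot,Q)$, $\lambda$, $a\in\{1,2\}$, and a target ARL $\gamma>e$}
Set $\eta=1/\log\gamma$, $\tau=\log(2\gamma\log\gamma)$, $n=0$, and $Z=0$\;
\While{$Z<\tau$}{
$n\leftarrow n+1$\;
$Z\leftarrow\max\{Z+V(X_n)-\eta,\,0\}$\;}
\KwOut{$\TLS=n$}
\end{algorithm}

\section{Delay and False Alarm Analysis of the Logarithmic SCUSUM Algorithm}\label{sec:analysis}
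\noindent The analysis rests on two lemmas. Lemma~\ref{lem:moment} replaces the martingale property of the likelihood ratio by an operator inequality. Lemma~\ref{lem:dual} shows that the largest possible post-change drift is $I_\lambda$. Theorems~\ref{thm:arl} and~\ref{thm:delay} then bound the ARL and the delay, and Theorem~\ref{thm:main} proves that no rule does better. The section ends with a comparison to SCUSUM and CUSUM.

We use Berger's power inequality \cite{pearcy}. It states that if a bounded operator $B$ on a complex Hilbert space satisfies $|\ip{f}{Bf}|\le\|f\|^2$ for all $f$, then so does every power of $B$.

\begin{lemma}[Products of Score Factors]\label{lem:moment}
Let $K\in\mathcal K_\lambda$ and $a=1$, or let $K\in\mathcal M_\lambda$ and $a=2$. For every $a\lambda$-admissible $Q$ and every $n$,
\begin{equation}\label{eq:moment}
\E_\infty\Bigl[\exp\sum_{i=1}^nV(X_i)\Bigr]\le1 .
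\end{equation}
\end{lemma}
\begin{proof}
For $g\in C_c^\infty$, integration by parts in \eqref{eq:z} gives the ground-state inequality
\[
\int z_Q\,g^2\,dP_\infty=\int\bigl(2g\nabla g\cdot\nabla\psi-\tfrac12g^2|\nabla\psi|^2\bigr)dP_\infty\le2\|\nabla g\|^2 .
\]
Put $w=1+a\lambda z_Q>0$. By density and Fatou's lemma,
\begin{equation}\label{eq:hardy}
\int wg^2\,dP_\infty\le\|g\|_{a\lambda}^2\qquad\text{for all }g\in\mathcal H.
\end{equation}
The truncation $w\wedge M$ also satisfies \eqref{eq:hardy}. By monotone convergence, we may therefore assume that $w$ is bounded.

Let $a=1$, and consider $B=\sqrt w\,K\sqrt w$ on the complex space $L^2(P_\infty)$. Given $f$, put $h=\sqrt w\,|f|$. Positivity of $K$, followed by \eqref{eq:KR}, \eqref{eq:R}, and \eqref{eq:hardy}, gives
\[
|\ip f{Bf}|\le\ip h{Kh}\le\ip h{Rh}\le\sup_{g\in\mathcal H}\int\bigl(2\sqrt w\,|f|\,g-wg^2\bigr)dP_\infty\le\|f\|^2 .
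\]
By Berger's inequality, and by \eqref{eq:hardy} with $g=1$,
\[
\E_\infty\Bigl[\prod_{i=1}^nw(X_i)\Bigr]=\ip{\sqrt w}{B^{n-1}\sqrt w}\le\int w\,dP_\infty\le1 .
\]

Let $a=2$. The expectation in \eqref{eq:moment} is unchanged by time reversal, so we may assume that $K$ itself satisfies \eqref{eq:smoothing}. Then
\[
\|\sqrt w\,Kf\|^2\le\|Kf\|^2+4\lambda\|\nabla Kf\|^2\le\|f\|^2 .
\]
The expectation equals $\ip1{(\sqrt w\,K)^n1}$, which is at most one.
\end{proof}

Let $\mathcal U$ be the set of measurable functions that take values in $[1/M,M]$ for some $M$.

\begin{lemma}[The Optimal Drift]\label{lem:dual}
\leavevmode
\begin{enumerate}
\item[(i)] Every $\lambda$-admissible $Q$ satisfies $\E_1[\log(1+\lambda z_Q)]\le I_\lambda$.
\item[(ii)] Equality holds for a model $Q^\star$ whose unnormalized density $q^\star$ satisfies
\begin{equation}\label{eq:star}
w^\star\de1+\lambda z_{Q^\star}=p_1/q^\star .
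\end{equation}
Moreover, $I_\lambda>0$.
\item[(iii)] There are models $Q_1,Q_2,\dots$, depending only on $P_\infty$ and $\lambda$, such that $1+\lambda z_{Q_j}\in\mathcal U$ and, for every $P_1$,
\[
I_\lambda=\sup_{u\in\mathcal U}\E_1\Bigl[\log\frac u{Ru}\Bigr]=\sup_j\E_1[\log(1+\lambda z_{Q_j})].
\]
\end{enumerate}
\end{lemma}
By \eqref{eq:star}, the best score factor is a likelihood ratio of $P_1$ against a compromise between $P_1$ and $P_\infty$. This parallels the reverse information projection of \cite{numeraire}.

\begin{proof}
(i) Let $\rho=g^2p_\infty$ be a smooth positive density with finite Fisher divergence from $P_\infty$. Then $g\in\mathcal H$ and $\|g\|_\lambda^2=1+\lambda\DF(\rho\|P_\infty)$. For $w=1+\lambda z_Q$, Jensen's inequality and \eqref{eq:hardy} give
\[
\E_1[\log w]\le\DKL(P_1\|\rho)+\log\int wg^2\,dP_\infty\le\DKL(P_1\|\rho)+\log\bigl(1+\lambda\DF(\rho\|P_\infty)\bigr).
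\]

(ii) For nonnegative $g\in\mathcal H$, define
\begin{equation}\label{eq:Phi}
\Phi(g)\de2\lambda\|\nabla g\|^2+\int\Bigl(g^2-r+r\log\frac r{g^2}\Bigr)dP_\infty=\|g\|_\lambda^2-1+\E_1\Bigl[\log\frac r{g^2}\Bigr].
\end{equation}
The integrand is nonnegative, and $\Phi(1)=\DKL<\infty$. The functional is $\|g\|_\lambda^2$ plus a convex functional. By the parallelogram law, a minimizing sequence is therefore Cauchy in $\mathcal H$. By Fatou's lemma, its limit $g$ is a minimizer. Since $\Phi(g)<\infty$, we have $g>0$ almost everywhere and $\log g\in L^1(P_1)$. Minimizing $\Phi(cg)$ over $c>0$ shows that $\|g\|_\lambda=1$.

For $0\le h\in\mathcal H$, the right derivative of $t\mapsto\Phi(g+th)$ at zero is nonnegative. By monotone convergence, this means
\begin{equation}\label{eq:super}
\ip gh_\lambda\ge\int\frac rg\,h\,dP_\infty .
\end{equation}
Thus $g$ is a positive weak supersolution of $g-2\lambda Lg=0$. By the weak Harnack inequality \cite[Theorem 8.18]{gt}, it is bounded away from zero on compact sets. Variations of either sign in $C_c^\infty$ are then allowed, and they give $g-2\lambda Lg=r/g$ in the weak sense. The right side is locally bounded, so interior elliptic regularity and bootstrapping give $g\in C^\infty$.

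Put $q^\star=g^2p_\infty$. By \eqref{eq:z}, $1+\lambda z_{Q^\star}=(g-2\lambda Lg)/g=r/g^2$, which is \eqref{eq:star}. The probability density $\rho^\star=q^\star/\|g\|^2$ has $1+\lambda\DF(\rho^\star\|P_\infty)=\|g\|^{-2}$. Hence, for any distribution $P$ with density $p$,
\begin{equation}\label{eq:envelope}
I_\lambda(P\|P_\infty)\le\DKL(P\|\rho^\star)-\log\|g\|^2=\int\log\frac p{q^\star}\,dP .
\end{equation}
Taking $P=P_1$ and using (i) gives $I_\lambda=\E_1[\log w^\star]=\Phi(g)$. If this value were zero, \eqref{eq:Phi} would force $g$ to be constant and $g^2=r$, contradicting $P_1\ne P_\infty$.

(iii) For each integer $M$, choose a countable set of smooth functions with values in $[1/M,M]$ that is $L^2(P_\infty)$-dense among measurable functions with these bounds. Enumerate their union as $u_1,u_2,\dots$. The function $f_j=Ru_j$ obeys the same bounds as $u_j$. It solves $f_j-2\lambda Lf_j=u_j$ and is therefore smooth. For $q_j=f_j^2p_\infty$, equation \eqref{eq:z} gives $1+\lambda z_{Q_j}=u_j/Ru_j\in\mathcal U$.

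Since $P_1\ll P_\infty$, bounded convergence shows that $u\mapsto\E_1[\log(u/Ru)]$ is $L^2(P_\infty)$-continuous for each fixed $M$. The two suprema in (iii) are thus equal, and by (i) they are at most $I_\lambda$.

For the reverse inequality, put $v_M=(r/g)\wedge M$. Taking $h=Rh'$ with $h'\ge0$ in \eqref{eq:super} gives $\ip g{h'}\ge\ip{Rv_M}{h'}$, so $Rv_M\le g$. For $u=v_M+1/M\in\mathcal U$, we obtain
\[
\E_1\Bigl[\log\frac u{Ru}\Bigr]\ge\E_1[\log v_M]-\E_1[\log(g+1/M)].
\]
By monotone convergence, the right side tends to $\E_1[\log(r/g^2)]=I_\lambda$.
\end{proof}

\begin{remark}
The class $\mathcal K_\lambda$ contains every reversible chain for which \eqref{eq:moment} holds with $a=1$ for all admissible $Q$ and all $n$. To see this, take a smooth $u\in\mathcal U$, and put $w=u/Ru$ and $f=u/\sqrt w$. The operator $B=\sqrt wK\sqrt w$ is self-adjoint. Since $0\le f\le c\sqrt w$ for some $c$, inequality \eqref{eq:moment} gives $\ip f{B^{2n}f}\le c^2$ for all $n$. The spectral theorem then yields $\ip f{Bf}\le\|f\|^2$, that is, $\ip u{Ku}\le\ip u{Ru}$. Adding a constant to $u$ changes both sides equally, so \eqref{eq:KR} follows by density.
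\end{remark}

\begin{theorem}\label{thm:arl}
Under the hypotheses of Lemma~\ref{lem:moment}, for all $\eta,\tau>0$ and $n\ge1$,
\[
\Pp_\infty(\TLS\le n)\le\frac{n}{\eta e^{\tau}}\qquad\text{and}\qquad\E_\infty[\TLS]\ge\frac{\eta e^\tau}2 .
\]
In particular, Algorithm~\ref{alg} has ARL at least $\gamma$ for every chain in the class.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:moment} and Markov's inequality, the sum of $V(X_i)-\eta$ over a fixed window of length $m$ reaches $\tau$ with probability at most $e^{-\tau-m\eta}$. Summing over $m\ge1$ and over the $n$ right endpoints gives the first bound. With $A=\eta e^\tau$, it follows that $\E_\infty[\TLS]\ge\sum_{n\ge0}(1-n/A)^+\ge A/2$.
\end{proof}

\begin{theorem}\label{thm:delay}
Run Algorithm~\ref{alg} with any increment $V$ that is bounded below and has mean $D=\E_1[V]\in(0,\infty)$. For every regular post-change process,
\[
\limsup_{\gamma\to\infty}\frac{\WADD(\TLS)}{\log\gamma}\le\frac1D .
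\]
The bound is uniform over pre-change kernels. It is also uniform over post-change chains that satisfy \eqref{eq:hoeffding} with a common $\alpha<1$.
\end{theorem}
\begin{proof}
Let $N$ be the first $n$ for which $\sum_{i=\nu}^{\nu+n-1}(V(X_i)-\eta)\ge\tau$. Then $(\TLS-\nu+1)^+\le N$. The variable $N$ is independent of $\mathcal F_{\nu-1}$, and its law does not depend on $\nu$.

Fix $\delta\in(0,D/3)$ and choose $M$ so that $\varphi=V\wedge M$ has $\E_1[\varphi]>D-\delta$. Suppose that $\eta<\delta$ and $n\ge\tau/(D-3\delta)$. On $\{N>n\}$, the average of $\varphi$ over the first $n$ post-change observations is below $D-2\delta<\E_1[\varphi]-\delta$. Hence $\E_\nu[N]$ is at most $\tau/(D-3\delta)+1$ plus the series \eqref{eq:regular}. Since $\tau\sim\log\gamma$ and $\delta$ is arbitrary, the claim follows.
\end{proof}

The converse uses Lai's change of measure \cite{lai}. We give both chains a small probability of restarting, which makes the argument independent of the state at the change point.

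\begin{lemma}[A Lower Bound on Delay]\label{lem:lower}
Let $K_0$ leave $P_\infty$ invariant. Let $\mu$ be a law on $\mathbb R^d\times\mathbb R^d$ with both marginals $P_1$ and $D_0\de\DKL(\mu\|P_1\otimes K_0)<\infty$. For $\varepsilon\in(0,1)$, take the pre-change kernel $K(x,\cdot)=(1-\varepsilon)K_0(x,\cdot)+\varepsilon P_\infty$. Take as post-change process the stationary Markov chain with pair law $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon P_1\otimes P_1$.

This process is regular and ergodic. If $c>D_0+\varepsilon\DKL$ and $\E_\infty[T_\gamma]\ge\gamma$, then there are change points $\nu=\nu(\gamma)$ such that
\begin{equation}\label{eq:lower}
\Pp_\nu\bigl(T_\gamma-\nu\ge\lfloor\log\gamma/c\rfloor\bigm|T_\gamma\ge\nu\bigr)\to1\qquad\text{as }\gamma\to\infty .
\end{equation}
In particular, $\liminf_{\gamma\to\infty}\CADD(T_\gamma)/\log\gamma\ge1/c$.
\end{lemma}
\begin{proof}
The post-change kernel has norm at most $1-\varepsilon$ on mean-zero functions, so the chain is regular and ergodic. Let $k=d\mu_\varepsilon/d(P_1\otimes K)$. Joint convexity of relative entropy gives $\int\log k\,d\mu_\varepsilon\le D_0+\varepsilon\DKL$. Fix $c'$ strictly between $D_0+\varepsilon\DKL$ and $c$, and write $m=\lfloor\log\gamma/c\rfloor$ and $T=T_\gamma$.

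For large $\gamma$, there is a $\nu$ with $\Pp_\infty(T\ge\nu)>0$ and
\begin{equation}\label{eq:window}
\Pp_\infty(T<\nu+m\mid T\ge\nu)\le m/\gamma .
\end{equation}
Otherwise, each positive term of the sequence $s_j=\Pp_\infty(T\ge1+jm)$ would satisfy $s_{j+1}<(1-m/\gamma)s_j$. This would give $\E_\infty[T]\le m\sum_{j\ge0}s_j<\gamma$.

Since $K(x,\cdot)\ge\varepsilon P_\infty$, the conditional likelihood ratio of $X_\nu,\dots,X_{\nu+m-1}$ given $\mathcal F_{\nu-1}$ is at most $e^{\Lambda}$, where
\[
\Lambda=\log\frac{r(X_\nu)}\varepsilon+\sum_{i=\nu}^{\nu+m-2}\log k(X_i,X_{i+1}).
\]
Under $\Pp_\nu$, the variable $\Lambda$ is independent of $\mathcal F_{\nu-1}$, and its law does not depend on $\nu$. By \eqref{eq:window},
\[
\Pp_\nu(T<\nu+m\mid T\ge\nu)\le e^{c'm}\frac m\gamma+\Pp_\nu(\Lambda>c'm).
\]
The first term tends to zero because $c'<c$. The second tends to zero by the ergodic theorem.
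\end{proof}

\begin{theorem}[Minimax Delay]\label{thm:main}
For every $\lambda>0$,
\begin{equation}\label{eq:main}
C(\mathcal K_\lambda)=I_\lambda\qquad\text{and}\qquad\tfrac12I_\lambda\le\tfrac12I_{2\lambda}\le C(\mathcal M_\lambda)\le I_\lambda .
\end{equation}
More precisely, the following hold.
\begin{enumerate}
\item[(i)] One family of stopping rules, built from $P_\infty$ and $\lambda$ alone, achieves the rate $I_\lambda(P_1\|P_\infty)$ for $\mathcal K_\lambda$ simultaneously for all $P_1$. The same is true of the rate $\frac12I_{2\lambda}(P_1\|P_\infty)$ for $\mathcal M_\lambda$.
\item[(ii)] For every $c>I_\lambda$, there are a kernel $K\in\mathcal K_\lambda\cap\mathcal M_\lambda$ and a regular ergodic post-change chain with the following property. Every family of rules with ARL at least $\gamma$ under this one kernel satisfies \eqref{eq:lower}.
\end{enumerate}
\end{theorem}
\begin{proof}
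(i) Take the models $Q_j$ of Lemma~\ref{lem:dual}(iii), with $a\lambda$ in place of $\lambda$. For each $j\le\log\gamma$, run Algorithm~\ref{alg} with $Q_j$ and with the threshold raised by $\log(j(j+1))$. Let $T_\gamma$ be the first alarm among these rules. Since $\sum_j1/(j(j+1))=1$, Theorem~\ref{thm:arl} gives $\Pp_\infty(T_\gamma\le n)\le n/(2\gamma)$, and hence $\E_\infty[T_\gamma]\ge\gamma$.

For each fixed $j$, the raised threshold is still asymptotic to $\log\gamma$. The proof of Theorem~\ref{thm:delay} therefore shows that $T_\gamma$ achieves the rate $a^{-1}\E_1[\log(1+a\lambda z_{Q_j})]$ whenever it is positive. The supremum of these rates is $I_{a\lambda}/a$.

(ii) We use the duality of Donsker and Varadhan \cite{dv}, whose short proof we include. For a probability measure $P$, let $\Psi(P)$ be the infimum of $\DKL(\mu\|P_1\otimes R)$ over laws $\mu$ with first marginal $P_1$ and second marginal $P$. Relative entropy is convex and has weakly compact sublevel sets. Hence the infimum is attained, and $\Psi$ is convex and lower semicontinuous. For bounded continuous $\psi$, the Gibbs variational formula, applied conditionally on the first coordinate, gives
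\[
\sup_P\Bigl\{\int\psi\,dP-\Psi(P)\Bigr\}=\E_1[\log Re^\psi].
\]
By the Fenchel--Moreau theorem and Lemma~\ref{lem:dual}(iii),
\[
\Psi(P_1)=\sup_\psi\E_1\bigl[\psi-\log Re^\psi\bigr]\le I_\lambda .
\]
Apply Lemma~\ref{lem:lower} with $K_0=R$, with a law $\mu$ attaining $\Psi(P_1)$, and with $\varepsilon\DKL<c-I_\lambda$. The resulting kernel $K$ fixes constants and equals $(1-\varepsilon)R$ on mean-zero functions. Since $\|Rf\|_\lambda^2=\ip f{Rf}$, it satisfies \eqref{eq:both} and belongs to both classes.

Finally, $I_{2\lambda}\ge I_\lambda$ by \eqref{eq:I}, and \eqref{eq:main} follows.
\end{proof}

\begin{remark}
Let $\Pi f=\int f\,dP_\infty$. The kernel constructed in (ii) is $(I-2\lambda G)^{-1}$ for
\[
G=\frac{1}{1-\varepsilon}\Bigl(L+\frac\varepsilon{2\lambda}(\Pi-I)\Bigr).
\]
It is a Langevin diffusion with rare restarts, sampled at Poisson times. The optimal rate is therefore exactly $I_\lambda$ also for the smaller class of Proposition~\ref{prop:examples}(v).
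\end{remark}

We now locate the two classical delay formulas at the two ends of the scale.

\begin{proposition}[Weak and Strong Dependence]\label{prop:limits}
We have $I_\lambda\le\min\{\DKL,\log(1+\lambda\DF)\}$ and $\lim_{\lambda\to\infty}I_\lambda=\DKL$. As $\lambda\to0$,
\[
C(\mathcal K_\lambda)\sim C(\mathcal M_\lambda)\sim\lambda\,\DF(P_1\|P_\infty).
\]
\end{proposition}
\begin{proof}
The upper bounds follow by taking $\rho=p_\infty$ and $\rho=p_1$ in \eqref{eq:I}.

The minimizer $g_\lambda$ of \eqref{eq:Phi} satisfies $\|g_\lambda\|\le1$ and $\|\nabla g_\lambda\|^2\le1/(2\lambda)$. By Rellich's theorem on balls, every sequence $\lambda\to\infty$ has a subsequence along which $g_\lambda$ converges almost everywhere to a constant $c$. Along it, Fatou's lemma gives $\liminf I_\lambda\ge\DKL+c^2-1-\log c^2\ge\DKL$.

For small $\lambda$, take $q=e^\psi p_\infty$ with $\psi\in C_c^\infty$. Then $z_Q$ is bounded, and integration by parts in \eqref{eq:z} gives
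\begin{equation}\label{eq:drift}
\E_1[z_Q]=\DF-\tfrac12\E_1\bigl[|\nabla\psi-\nabla\log r|^2\bigr].
\end{equation}
Choose $\psi(x)=\chi(x/N)\,M\tanh(\log r(x)/M)$, where $\chi\in C_c^\infty$ equals one near the origin. The last term of \eqref{eq:drift} tends to zero as $N\to\infty$ and then $M\to\infty$. For each fixed $Q$ of this form, Lemma~\ref{lem:dual}(i) gives $\liminf_{\lambda\to0}I_\lambda/\lambda\ge\E_1[z_Q]$. Hence $I_\lambda\sim\lambda\DF$, and \eqref{eq:main} completes the proof.
\end{proof}

\begin{remark}\label{rem:plain}
The truncation in this proof works equally well with the unnormalized ratio in place of $r$. For the resulting $Q$, let $m=\|z_Q\|_\infty$. If $\lambda m\le1/4$, the inequality $\log(1+t)\ge t-t^2$ for $t\ge-1/2$ gives $V\ge\lambda z_Q-2\lambda^2m^2$. Using this smaller increment preserves Theorem~\ref{thm:arl}, and Theorem~\ref{thm:delay} applies to it. Thus the SCUSUM recursion of \cite{wu}, after a truncation and a second-order offset, has efficiency arbitrarily close to one as $\lambda\to0$.
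\end{remark}

\begin{remark}
Sometimes no truncation is needed. The exponential family in \cite{wu} has densities proportional to $e^{-tU}$, where $U$ is a positive homogeneous quartic. If $t$ decreases from $t_\infty$ to $t_1$, then
\[
z_{P_1}=\tfrac12(t_\infty^2-t_1^2)|\nabla U|^2-(t_\infty-t_1)\Delta U
\]
is bounded below, so $Q=P_1$ is admissible for small $\lambda$. This function grows like $|x|^6$, so $\E_\infty[e^{\lambda z_{P_1}}]=\infty$ for every $\lambda>0$. The calibration condition of \cite{wu} has no solution here, while Theorem~\ref{thm:arl} still applies.
\end{remark}

Next we compare all CUSUM rules whose increment is a function of the current observation. For $\varphi\in L^1(P_1)$ and $b<\E_1[\varphi]$, let $T_{b,\tau}$ be the CUSUM rule with increments $\varphi(X_n)-b$ and threshold $\tau$. After a change at $\nu=1$ to an ergodic process, $T_{b,\tau}\sim\tau/(\E_1[\varphi]-b)$ almost surely. The best ratio of log ARL to delay obtainable from $\varphi$ is therefore
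\[
\Gamma_\lambda(\varphi)\de\sup_{b<\E_1[\varphi]}\ \liminf_{\tau\to\infty}\frac{\E_1[\varphi]-b}\tau\,\log\inf_{K\in\mathcal K_\lambda}\E_\infty[T_{b,\tau}].
\]

\begin{proposition}[Uniqueness of the Optimal Increment]\label{prop:unique}
Let $P$ satisfy our standing assumptions on $P_1$, with $\varphi\in L^1(P)$ and $\int\varphi\,dP\ge\E_1[\varphi]$. Then
\begin{equation}\label{eq:Gamma}
\Gamma_\lambda(\varphi)\le I_\lambda(P\|P_\infty).
\end{equation}
Moreover, $\Gamma_\lambda(\varphi)=I_\lambda(P_1\|P_\infty)$ if and only if $\varphi$ is almost everywhere a positive multiple of $\log(1+\lambda z_{Q^\star})$ plus a constant.
\end{proposition}
\begin{proof}
Suppose that the worst-case ARL of $T_{b,\tau}$ is at least $e^{s\tau}$ for all large $\tau$, where $s>0$. Apply Theorem~\ref{thm:main}(ii) to the marginal $P$, with any $c>I_\lambda(P\|P_\infty)$. At suitable change points, the delay is at least $\lfloor s\tau/c\rfloor$ with conditional probability tending to one. On the other hand, fix $\delta>0$. By the ergodic theorem, the delay is at most $(1+\delta)\tau/(\E_1[\varphi]-b)$ with probability tending to one, whatever the past. Hence $s(\E_1[\varphi]-b)\le c$, which proves \eqref{eq:Gamma}.

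Theorem~\ref{thm:arl} with $b=\eta\downarrow0$ gives $\Gamma_\lambda(\log w^\star)\ge I_\lambda$. Since $\Gamma_\lambda$ is invariant under increasing affine maps, the stated condition is sufficient.

Conversely, suppose that $\Gamma_\lambda(\varphi)=I_\lambda$. Let $\psi\in C_c^\infty$ have $\operatorname{Cov}_1(\psi,\varphi)\ge0$, and put $dP=(1+t(\psi-\E_1[\psi]))\,dP_1$ for small $t>0$. By \eqref{eq:Gamma} and \eqref{eq:envelope},
\[
I_\lambda\le I_\lambda(P\|P_\infty)\le I_\lambda+t\operatorname{Cov}_1(\psi,\log w^\star)+O(t^2).
\]
Thus $\operatorname{Cov}_1(\psi,\varphi)\ge0$ implies $\operatorname{Cov}_1(\psi,\log w^\star)\ge0$. The second linear functional of $\psi$ is therefore $c_0$ times the first for some $c_0\ge0$, so $\log w^\star-c_0\varphi$ is constant. The function $w^\star$ is not constant, because $\E_\infty[w^\star]\le1$ and $\E_1[\log w^\star]>0$. Hence $c_0>0$.
\end{proof}

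We close with the Normal case. For independent data, a Cauchy--Schwarz argument in \cite{wu} favors the likelihood ratio. Under strong dependence, the same inequality favors the Hyv\"arinen score.

\begin{proposition}[Multivariate Normal Marginals]\label{prop:normal}
Let $P_\infty=N(0,\Sigma)$ and $P_1=N(\theta,\Sigma)$. Then
\[
\limsup_{\lambda\to0}\frac{\Gamma_\lambda(\log r)}{C(\mathcal K_\lambda)}\le\frac{(\theta^T\Sigma^{-1}\theta)^2}{(\theta^T\theta)(\theta^T\Sigma^{-2}\theta)} .
\]
The right side is less than one unless $\theta$ is an eigenvector of $\Sigma$, and it can be arbitrarily small.
\end{proposition}
\begin{proof}
Take $P=N(c\Sigma\theta,\Sigma)$ with $c=\theta^T\Sigma^{-1}\theta/\theta^T\theta$. Then $\log r$ has the same mean under $P$ and $P_1$. By \eqref{eq:Gamma} and Proposition~\ref{prop:limits},
\[
\Gamma_\lambda(\log r)\le\lambda\DF(P\|P_\infty)=\tfrac12\lambda c^2\theta^T\theta,\qquad C(\mathcal K_\lambda)\sim\tfrac12\lambda\theta^T\Sigma^{-2}\theta .
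\]
This proves the bound. The strict inequality follows from the Cauchy--Schwarz inequality for $\theta$ and $\Sigma^{-1}\theta$. For $\Sigma=\operatorname{diag}(1,\epsilon)$ and $\theta=(1,\sqrt\epsilon)^T$, the bound equals $4\epsilon/(1+\epsilon)^2$.
\end{proof}

\section{Results for Noisy Dynamical Systems}\label{sec:systems}
\noindent We now treat a concrete model in which both regimes have the same form and the worst case is taken over both. Let $\mathcal D_\sigma(P)$ be the set of all stationary systems
\[
X_{n+1}=F(X_n,U_n)+\sigma\xi_n
\]
as in Proposition~\ref{prop:examples}(iv) that have marginal $P$. The map $F$ may be discontinuous or chaotic. The detector knows only $\sigma$ and the two unnormalized marginals. For either delay criterion $\mathcal L$, define
\[
\mathcal L^\star_\sigma(\gamma)\de\inf_T\ \sup_{\mathcal D_\sigma(P_\infty)\times\mathcal D_\sigma(P_1)}\mathcal L(T),
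\]
where $T$ must have ARL at least $\gamma$ for every system in $\mathcal D_\sigma(P_\infty)$.

\begin{theorem}\label{thm:systems}
For $j\in\{1,\infty\}$, let $P_j=\pi_j*N(0,\mathbf I_d)$ with $\pi_j$ compactly supported. This includes every pair of distinct GB-RBMs with unit variances. Then
\[
\lim_{\sigma\to0}\,\liminf_{\gamma\to\infty}\frac{\sigma^2\mathcal L_\sigma^\star(\gamma)}{\log\gamma}
=\lim_{\sigma\to0}\,\limsup_{\gamma\to\infty}\frac{\sigma^2\mathcal L_\sigma^\star(\gamma)}{\log\gamma}
=\frac4{\DF(P_1\|P_\infty)} .
\]
\end{theorem}
In other words, the minimax delay is the SCUSUM formula \eqref{eq:scusum} with $\lambda=\sigma^2/4$.

\begin{proof}
Let both $\pi_j$ be supported in the ball of radius $\beta$ about the origin. Let $p_{j,t}$ be the density of $\pi_j*N(0,t\mathbf I_d)$. Write $m_{j,t}(x)$ and $S_{j,t}(x)$ for the posterior mean and covariance of the mixture center. Then $|m_{j,t}|\le\beta$, $0\preceq S_{j,t}\preceq\beta^2\mathbf I_d$, and
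\begin{equation}\label{eq:tweedie}
\nabla\log p_{j,t}(x)=\frac{m_{j,t}(x)-x}t,\qquad\nabla^2\log p_{j,t}(x)=\frac{S_{j,t}(x)}{t^2}-\frac{\mathbf I_d}t .
\end{equation}
In particular, $\log r$ is Lipschitz, so $\DKL$ and $\DF$ are finite.

\emph{1) Upper bound.} Put $4\lambda=(\sigma^{-2}+\beta^2)^{-1}$. By Proposition~\ref{prop:examples}(iv), $\mathcal D_\sigma(P_\infty)\subseteq\mathcal M_\lambda$. The same argument gives \eqref{eq:smoothing}, in $L^2(P_1)$, for the adjoint of every kernel in $\mathcal D_\sigma(P_1)$.

A Gaussian convolution of a compactly supported law satisfies a Poincar\'e inequality $\operatorname{Var}_1(g)\le c_P\E_1[|\nabla g|^2]$ with $c_P<\infty$ \cite{bardet}. Every post-change kernel therefore has norm at most $(1+4\lambda/c_P)^{-1/2}$ on mean-zero functions. Hence Theorem~\ref{thm:delay} applies uniformly.

Given $\delta\in(0,\DF)$, use \eqref{eq:drift} to choose $Q$ with $z_Q$ bounded and $\E_1[z_Q]>\DF-\delta$. For small $\sigma$, we have $1+2\lambda z_Q\ge1/2$. Algorithm~\ref{alg} with $a=2$ then meets the ARL constraint and has drift $\lambda\E_1[z_Q]+O(\lambda^2)$. Since $\lambda\sim\sigma^2/4$ and $\delta$ is arbitrary, the upper bound follows.

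\emph{2) Lower bound.} Let $\sigma^2\le1/2$. Define $F_j$ as the time-$\sigma^2$ map of the probability flow \cite{song}
\[
\frac{dx}{ds}=\frac12\nabla\log p_{j,1-s}(x).
\]
By \eqref{eq:tweedie}, this vector field is uniformly Lipschitz. By the heat equation, $s\mapsto p_{j,1-s}$ solves its continuity equation. Hence $F_j$ transports $p_j$ to $p_{j,1-\sigma^2}$, and the system $X_{n+1}=F_j(X_n)+\sigma\xi_n$ leaves $P_j$ invariant.

As $\sigma\to0$, the function $\sigma^{-2}(F_j(x)-x)$ converges to $\frac12\nabla\log p_j(x)$ and is bounded by a constant times $1+|x|$. Let $K_0$ be the kernel of the system $F_\infty$, and let $\mu$ be the stationary pair law of the system $F_1$. Dominated convergence gives
\[
\DKL(\mu\|P_1\otimes K_0)=\frac{\E_1[|F_1-F_\infty|^2]}{2\sigma^2}=\frac{\sigma^2}8\E_1[|\nabla\log r|^2]+o(\sigma^2)=\frac{\sigma^2}4\DF+o(\sigma^2).
\]
Apply Lemma~\ref{lem:lower} with $\varepsilon=\sigma^4$. The restarted chains remain in $\mathcal D_\sigma(P_j)$, because a restart replaces $F_j(X_n)$ by an independent draw from $p_{j,1-\sigma^2}$. The lower bound follows.
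\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
\noindent We determined the first-order minimax delay for detecting a change in the marginal of a diffusive Markov chain with unknown dynamics. The optimal increment is the logarithm of one plus a scaled difference of Hyv\"arinen scores, and not knowing the post-change distribution costs nothing to first order. The CUSUM and SCUSUM delay formulas are the two limits of one expression, for weak and for strong dependence.

Some limitations remain. The pre-change stream must be Markov, and a valid $\lambda$ must be known. For the smoothing class at a fixed $\lambda$, we determined the optimal rate only within a factor of two. Finally, the models $Q^\star$ and $Q_j$ solve elliptic equations, and we make no claim that they can be computed efficiently in high dimension. The explicit rules of Remark~\ref{rem:plain} and Theorem~\ref{thm:systems} avoid these equations, but we proved them efficient only in the limit of strong dependence.

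\end{document}
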